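\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\Nf}{\ensuremath{{\rm N}^4}}
\newcommand{\If}{\leftarrow}
\newcommand{\hd}{\mathit{head}}
\newcommand{\ps}{\mathit{pos}}
\newcommand{\ngt}{\mathit{neg}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\chk}{\mathit{chk}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\proofof}[1]{\bigskip\noindent
  \textit{Proof of Proposition~\ref{#1}:}\par\medskip\noindent}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\pagestyle{headings}

\title{The Maximum Number of Minimal N$^4$ Herbrand Models of
Propositional Normal Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Maximum Number of Minimal N$^4$ Herbrand Models}
\institute{}
\maketitle

\begin{abstract}
The stable models of a normal logic program are its complete minimal Herbrand
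models in Bry's logic \Nf. The number of all minimal \Nf\ Herbrand models is
investigated for propositional programs with $n$ atoms. If clauses have at
most $t$ literals, the number of stable models is known to be exponentially
smaller than $2^n$. In contrast, for every sufficiently large fixed $t$, the
maximum number of minimal \Nf\ Herbrand models is shown to be
$2^{\,n-\Theta(\log^2 n/\log t)}$ as $n$ grows. For $t=2$ the maximum is at
most $1.83^n$, and for clauses of unrestricted length it is $\Theta(2^n)$.
\end{abstract}

\section{Introduction}

This paper determines how many minimal Herbrand models a propositional normal
logic program can have in the logic \Nf\ of Bry \cite{bry}. In \Nf, the doubly
negated atom $\neg^2a$ can be true while $a$ is false. As a result, every
normal program has minimal \Nf\ Herbrand models. Those in which $a$ and
$\neg^2a$ always agree are called complete, and they are the stable models
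\cite{gl}. Bry remarks that there are in general many minimal models, and
proposes to look for a procedure generating them. Their number is a lower
bound on the cost of any such procedure.

For stable models, a bound on the length of clauses has a strong effect. A
program with $n$ atoms and at most $t$ literals per clause has
$O(\alpha_t^n)$ stable models, where $\alpha_t<2$ \cite{lt04}. The same holds
for its classical minimal models \cite{lt06}. A minimal \Nf\ Herbrand model is
determined by the doubly negated atoms it satisfies, so there are at most
$2^n$ of them. Since \Nf\ is close to classical logic, one might expect short
clauses to yield an exponential saving here, too.

They do not. For every sufficiently large fixed $t$, the maximum number of
minimal \Nf\ Herbrand models is
\[ 2^{\,n-\Theta(\log^2 n/\log t)}. \]
Thus, the saving over $2^n$ is more than polynomial, but only
quasi-polynomial. Some lower bound on $t$ is necessary, since for $t=2$ the
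saving is exponential. If clauses are unrestricted, the saving is at most a
constant factor.

The exponent has the following explanation. A program with nearly $2^n$
minimal models has almost no atoms to spare as auxiliary atoms. It can,
however, use an atom $a$ for an intermediate result once it has established
that $\neg^2a$ holds. A stock of such atoms suffices for finding a stock
$t^{\Omega(1)}$ times as large. Each enlargement costs a polynomial factor in
the number of models, and $O(\log n/\log t)$ enlargements are enough. The upper
bound shows that every program with short clauses incurs a loss of this order.

Section 2 fixes notations. Section 3 characterizes the minimal models and
states the results. Sections 4 and 5 are devoted to the upper and the lower
bound, respectively. Open questions and earlier work are discussed in
Section~6. All proofs are collected in the Appendix.

\section{Terminology and Notations}

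A set $V$ of $n$ propositional atoms is assumed. A \emph{clause} $\rho$ has
the form
\[ a\If b_1,\ldots,b_i,\neg c_1,\ldots,\neg c_j \qquad (i,j\geq0). \]
Its \emph{length} is $1+i+j$, and its parts are noted $\hd(\rho)=a$,
$\ps(\rho)=\{b_1,\ldots,b_i\}$, and $\ngt(\rho)=\{c_1,\ldots,c_j\}$. A
\emph{program} is a finite set of clauses over $V$. It is a
\emph{$t$-program} if its clauses have length at most $t$.

In \Nf, the clause $\rho$ is read as
$a\vee\neg b_1\vee\ldots\vee\neg b_i\vee\neg^2c_1\vee\ldots\vee\neg^2c_j$. The
definitions of \cite{bry} specialize as follows. Nothing else about \Nf\ is
used in the proofs.

\begin{definition}[Minimal N$^4$ Herbrand Model]
An \emph{\Nf\ Herbrand interpretation} is a pair $(H,T)$ with
$H\subseteq T\subseteq V$. It satisfies $a$ iff $a\in H$, and $\neg^2a$ iff
$a\in T$. It is a \emph{model} of a program $P$ if $\hd(\rho)\in H$ for all
$\rho\in P$ with $\ps(\rho)\subseteq H$ and $\ngt(\rho)\cap T=\emptyset$. A
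model $(H,T)$ is \emph{minimal} if no other model $(H',T')$ has
$H'\subseteq H$ and $T'\subseteq T$.
\end{definition}

From now on, ``minimal model'' means minimal \Nf\ Herbrand model. The maximum
number of minimal models of a $t$-program over $V$ is noted $M_t(n)$, and that
of an arbitrary program over $V$ is noted $M(n)$.

The set $X\cup\{b\}$ is noted $X+b$, and $\log$ is the binary logarithm. The
constants hidden in $O$, $\Omega$, and $\Theta$ in the statements and proofs
below are absolute. Estimates involving both $n$ and $t$ are asserted for all
$n$ above a bound that depends on $t$.

\section{Minimal N$^4$ Herbrand Models and Their Number}

A minimal model $(H,T)$ is conveniently described by $X=V\setminus T$, the set
of atoms whose negations may be assumed in derivations.

\begin{definition}[Coherent and Saturated Sets]
For a program $P$ and $X\subseteq V$, let $C_P(X)$, or $C(X)$ for short, be the
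least set $Y$ such that $\hd(\rho)\in Y$ for all $\rho\in P$ with
$\ps(\rho)\subseteq Y$ and $\ngt(\rho)\subseteq X$.
\begin{enumerate}
\item $X$ is \emph{coherent} if $C(X)\cap X=\emptyset$.
\item $X$ is \emph{saturated} if it is coherent and $C(X+b)\neq C(X)$ for all
$b\notin X\cup C(X)$.
\end{enumerate}
\end{definition}

Note that $C$ is monotone. Hence, subsets of coherent sets are coherent.

\begin{proposition}\label{prop:sat}
The minimal models of a program are exactly the pairs $(C(X),V\setminus X)$
with $X$ saturated.
\end{proposition}

\begin{example}
The program $\{a\If\neg b~;~b\If\neg a\}$, considered in \cite{bry}, has the
saturated sets $\{a\}$, $\{b\}$, and $\emptyset$. The first two give its stable
models. The third gives the incomplete model $(\emptyset,\{a,b\})$. Disjoint
copies of this program show that $M_2(n)\geq3^{\lfloor n/2\rfloor}$.
\end{example}

The main result is the conjunction of Propositions~\ref{prop:upper}
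and~\ref{prop:lower} below.

\begin{theorem}\label{thm:main}
There are constants $t_0$ and $K_1,K_2>0$ such that, for every $t\geq t_0$ and
all $n$ sufficiently large in terms of $t$,
\[ 2^{\,n-K_1\log^2n/\log t}\;\leq\;M_t(n)\;\leq\;2^{\,n-K_2\log^2n/\log t}. \]
\end{theorem}

Very short clauses and unrestricted clauses behave differently.

\begin{proposition}\label{prop:two}
$M_2(n)\leq1.83^n$.
\end{proposition}

\begin{proposition}\label{prop:unrestricted}
$M(n)=\Theta(2^n)$. This order is attained by programs without positive body
literals.
\end{proposition}

Stable models form an antichain, so that their number is $O(2^n/\sqrt n)$ by
Sperner's theorem. Proposition~\ref{prop:unrestricted} shows that this bound
does not extend to minimal \Nf\ Herbrand models either.

\section{The Cost of Long Derivations}

If $X$ is coherent and $a\in C(X)$, then $X+a$ is incoherent. Each derived atom
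is therefore a direction in which $X$ lies on the boundary of the family of
coherent sets. If clauses have few negative literals, many such directions can
be found by asking few questions about $X$. The next proposition, a variant of
an inequality of O'Donnell and Servedio \cite{os}, limits how often this can
happen. Let $f(\delta)=\delta\sqrt{\ln(1/\delta)}$ and $f(0)=0$. The function
$f$ is concave on $[0,1]$.

\begin{proposition}\label{prop:tree}
Let $X$ be a random subset of a finite set $U$ that omits each element
independently with probability $p\leq1/2$. Let $\K$ be a family of subsets of
$U$ closed under taking subsets, and $\delta=\Pr(X\in\K)$. Consider a decision
tree asking at most $D$ distinct questions of the form ``$a\in X$?''. Let $Z$
be the number of elements $a$ asked about such that $a\notin X$ and
$X+a\notin\K$. Then
\[ \Ex[\,1_{X\in\K}\,Z\,]\leq\sqrt{2D}\,f(\delta). \]
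\end{proposition}

The inequality is applied to $\Omega(\log n/\log t)$ successive portions of a
derivation, of geometrically increasing lengths. Each portion reduces the
number of coherent sets by a power of $n$.

\begin{proposition}\label{prop:long}
Let $t\geq2$. If every clause of a program has fewer than $t$ negative
literals, then at most $2^{\,n-\Omega(\log^2n/\log t)}$ coherent sets $X$
satisfy $|C(X)|\geq\sqrt n$.
\end{proposition}

Minimal models with fewer than $\sqrt n$ true atoms are counted directly. This
gives the upper bound. Note that it does not restrict positive body literals.

\begin{proposition}\label{prop:upper}
Let $t\geq2$. If every clause of a program has fewer than $t$ negative
literals, then the program has at most $2^{\,n-\Omega(\log^2n/\log t)}$ minimal
models.
\end{proposition}

\section{Programs Computing in Their Own Atoms}

The lower bound is obtained from a random construction, which does not depend
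on $X$. It uses a parameter $k\geq2$ and maintains a program $P$, initially
empty, and a set $A\subseteq V$, called the \emph{pool}. Each atom enters the
pool at most once. An atom removed from the pool is \emph{spent}.

\begin{definition}[Signal]
A \emph{signal} is a disjunction of conjunctions of spent atoms and of
arbitrary negative literals. Its \emph{width} is the maximum number of literals
in one of its conjunctions. It is \emph{on at $X$} if it is true when $a$ is
read as $a\in C_P(X)$ and $\neg b$ as $b\in X$. Otherwise, it is \emph{off at
$X$}.
\end{definition}

The constants $\top$ and $\bot$ are signals. Conjunctions of signals are
multiplied out, so that their widths add. A signal that is on at $X$ is on at
every superset of $X$.

An atom $a$ entering the pool is given a signal $\lambda_a$ of width at most
$k$, its \emph{licence}. For the sets $X$ to be counted, $\lambda_a$ will be on
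only if $a\notin X$. In that case, deriving $a$ does not affect coherence.

\begin{definition}[Storing a Signal]
To \emph{store} a signal $\varphi$ of width at most $k+1$ \emph{in $r$ atoms}
is to remove a uniformly random $r$-element set $R$ from the pool, and to add
to $P$ the clauses $a\If\kappa$, for all $a\in R$ and all conjunctions $\kappa$
of $\lambda_a\wedge\varphi$. The \emph{result} is the signal
$\bigvee_{a\in R}a$. The \emph{status} is the signal
$\bigvee_{a\in R}\lambda_a$.
\end{definition}

The new clauses have length at most $2k+2$. Until its last step, the
construction adds clauses only by storing. The atoms of $R$ have therefore
occurred neither in heads nor in positive bodies before. It follows that, at
every $X$, all earlier signals keep their values, and the result is on iff both
$\varphi$ and the status are on. Thus, storing reduces the width to $1$, at the
risk of losing the signal.

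\begin{definition}[Capacity]
The \emph{capacity} of the pool at $X$ is
\[ |\{a\in A\mid\lambda_a\mbox{ is on at }X\}|-|A|/10. \]
A part of the construction is \emph{affordable} at $X$ if the capacity at its
beginning is at least the number of atoms it may spend.
\end{definition}

Spending an atom lowers the capacity by at most $1$. During an affordable part,
the pool therefore does not run out, and at least a tenth of its licences are
on. Hence, whenever a signal is stored in $r$ atoms,
\begin{equation}\label{eq:status}
\Pr(\mbox{the status is off})\leq0.9^r\leq e^{-r/10}.
\end{equation}
If the pool ever runs out, the construction returns the empty program.

Signals are monotone in $X$, whereas $a\notin X$ is not. The following
observation, which underlies Berkowitz's pseudo-complements
\cite{berkowitz,valiant}, provides licences nevertheless.

\begin{example}
Let $a\in B\subseteq V$. The condition ``at least $v$ atoms of
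$B\setminus\{a\}$ belong to $X$'' is a signal of width $v$. Among the sets $X$
with $|X\cap B|=v$, it is on exactly at those with $a\notin X$.
\end{example}

The construction will guess counts such as $v$, and give up the sets $X$ for
which a guess is wrong.

\begin{definition}[Guess, Price, Ideal Run]
A \emph{guess} is a uniformly random choice from a finite range. Each guess has
a \emph{right value}, which depends on $X$ and on the preceding choices. The
\emph{price} of a part of the construction is the product of the sizes of the
ranges of its guesses. The \emph{ideal run for $X$} is the construction with
every guess replaced by its right value, all other random choices being made as
before.
\end{definition}

If the total price is at most $\Gamma$, then an outcome of probability $p$ in
the ideal run has probability at least $p/\Gamma$ in the actual construction.
The next two propositions refer to the ideal run for a fixed $X$. Signals are
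evaluated at $X$, the part described is assumed to be affordable, and
probabilities are conditional on all earlier choices.

\begin{proposition}\label{prop:eval}
Consider a circuit with $g$ gates, each of which is a binary $\wedge$, a binary
$\vee$, or an input labelled with a signal of width at most $k$. Let
$0<\delta\leq1/2$. Without guesses and spending $O(g\log(g/\delta))$ atoms, one
obtains a signal $\hat u$ for each gate $u$ and a signal $\chk$, all of width
$1$, such that:
\begin{enumerate}
\item For an input $u$, $\hat u$ is the result of storing its label.
\item If $\hat u$ is on, then $u$ evaluates to true.
\item If $\chk$ is on, then the status of every stored input is on, and
$\hat u$ has the value of $u$ for every gate $u$.
\item $\chk$ is on with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}

The central step is that $N$ signals can be negated, with a small error
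probability for each, using a number of atoms linear in $N$ and at a price
polynomial in $N$.

\begin{proposition}\label{prop:neg}
Let $N\geq1$ and $q\geq2^{13}$ be integers, and let
$\varphi_1,\ldots,\varphi_N$ be signals of width at most $k$. At a price of at
most $2N^4q^3$ and spending $O(Nq^{10})$ atoms, one obtains signals
$\psi_1,\ldots,\psi_N$ of width $1$ such that, for each $i$:
\begin{enumerate}
\item If $\varphi_i$ is on, then $\psi_i$ is off.
\item If $\varphi_i$ is off, then $\psi_i$ is on with probability at least
$1-6/q$.
\end{enumerate}
\end{proposition}

The construction has two stages. The first starts from fewer than $2k$ atoms
and repeatedly uses Proposition~\ref{prop:neg} for licensing many more atoms
than it spends. It licenses most atoms outside $X$, but saturation is a
condition on all of them. The second stage deals with the remaining atoms by a
hierarchy of groups, each of which can make up for one failed member.

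\begin{proposition}\label{prop:lower}
There is a constant $t_0$ such that
$M_t(n)\geq2^{\,n-O(\log^2n/\log t)}$ for every $t\geq t_0$.
\end{proposition}

\section{Perspectives and Related Work}

Saturation can be tested in polynomial time. By Theorem~\ref{thm:main}, testing
all $2^n$ sets is therefore, up to a factor $n^{O(\log n)}$, a worst-case
optimal way of listing the minimal models of $t$-programs for fixed
$t\geq t_0$. No tableau or fixpoint method of the kind envisaged in \cite{bry}
can list them in time $O((2-\varepsilon)^n)$, although the stable models of
such programs can be listed within a bound of this form \cite{lt04}.

The constant $t_0$ given by the proof is very large. The least $t$ with
$M_t(n)=2^{\,n-o(n)}$ is at least $3$ by Proposition~\ref{prop:two}, and its
value remains open. It is also left open whether $M(n)/2^n$ converges.

The closest earlier results concern stable and classical minimal models.
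Cholewi\'nski and Truszczy\'nski \cite{ct} determine the maximum number of
stable models in terms of the number of clauses. Lonc and Truszczy\'nski
\cite{lt04,lt06} study $t$-programs and $t$-CNF theories in terms of the number
of atoms. Bounds for stable partial and regular models are given in
\cite{trinh}. The minimal \Nf\ Herbrand models of a $t$-program, $t\geq 2$, are
the classical minimal models of a $t$-CNF theory with $2n$ variables, but the
bounds of \cite{lt06} obtained in this way exceed $2^n$.

Replacing negative body literals by positive head literals of a second kind
goes back to \cite{ikh}. It is also the basis of the semi-stable \cite{si} and
semi-equilibrium \cite{aeflm} semantics. These semantics further minimize the
gap $T\setminus H$, and the lower bounds of this paper are not claimed for
them. Coherent sets are the conflict-free sets of assumptions of \cite{bdkt}.

Several techniques have been borrowed. Proposition~\ref{prop:tree} combines the
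argument of \cite{os} with the usual exponential moment proof of the level-one
inequality, cf.\ \cite{odonnell}. The proof of
Proposition~\ref{prop:unrestricted} adapts Talagrand's random monotone formulas
\cite{talagrand}. Computing negations monotonically from a known count is due
to Berkowitz \cite{berkowitz}, cf.\ \cite{valiant}. Protecting unreliable
components by repetition and by a hierarchy of repairs follows ideas of von
Neumann \cite{vn} and G\'acs \cite{gacs}. Computing in atoms that also carry
the input is reminiscent of catalytic computation \cite{catalytic}.

\section*{Appendix: Proofs}

\proofof{prop:sat}
If $(H,V\setminus X)$ is a model, then $C(X)\subseteq H\subseteq V\setminus X$.
If $X$ is coherent, then $(C(X),V\setminus X)$ is a model. Hence, every minimal
model has the latter form. Let $X$ be coherent.

\step{Necessary condition:}
If $b\notin X\cup C(X)$ and $C(X+b)=C(X)$, then $(C(X),V\setminus(X+b))$ is a
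strictly smaller model.

\step{Sufficient condition:}
Let $(H',V\setminus X')$ be a model strictly below $(C(X),V\setminus X)$. Then
$X\subseteq X'$ and $C(X)\subseteq C(X')\subseteq H'\subseteq C(X)$. Hence,
$H'=C(X)$ and there is some $b\in X'\setminus X$. It satisfies $b\notin C(X)$
and $C(X+b)=C(X)$, so that $X$ is not saturated. \qed

\proofof{prop:two}
Bodies have at most one literal, so that
$C(X)=C(\emptyset)\cup\bigcup_{x\in X}C(\{x\})$. Join distinct atoms $x$ and
$a$ by an undirected edge if $a\in C(\{x\})$. Take a maximal matching, with $m$
edges and vertex set $W$. A coherent set contains no edge. Hence, there are at
most $3^m2^{\,n-2m}$ coherent sets.

A saturated set $X$ is determined by $X\cap W$ and $C(X)\cap W$. Indeed, let
$X'$ be saturated with the same two intersections, and assume
$b\in X\setminus X'$. Then $b\notin W$, so that all neighbours of $b$ are in
$W$. Since $b\notin C(X)$, it follows that
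$C(\{b\})\subseteq C(X)\cap W\subseteq C(X')$. Thus $C(X'+b)=C(X')$, and
$b\in C(X')$ by saturation. As $b\notin C(\emptyset)$, there is some $x\in X'$
with $b\in C(\{x\})$. This $x$ is a neighbour of $b$, hence in
$X'\cap W\subseteq X$. This gives $b\in C(X)$, a contradiction.

Each atom is in $X$, in $C(X)$, or in neither. For a matching edge with
$a\in C(\{x\})$, the two combinations with $x\in X$ and $a\notin C(X)$ are
impossible. Hence, there are at most $7^m$ saturated sets. If $m\leq0.3104\,n$,
then $7^m\leq1.83^n$. Otherwise, $3^m2^{\,n-2m}\leq1.83^n$. \qed

\proofof{prop:unrestricted}
The upper bound follows from Proposition~\ref{prop:sat}. For the lower bound,
let $n$ be large, $s=\lfloor\sqrt n\rfloor$, $m=\lfloor n/2\rfloor$, and
$\pi=1/\bigl(8s\binom{m+s}{s}\bigr)$. Choose families
${\cal T}_1,\ldots,{\cal T}_s$ by putting each $s$-element subset of $V$ into
each family independently with probability $\pi$. Let
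\[ F(X)=\{a\mid a\in\tau\mbox{ and }\tau\setminus\{a\}\subseteq X
   \mbox{ for some }\tau\in{\cal T}_j\mbox{ with }j\leq|X|-m\}. \]
$F$ is monotone. Hence, $C=F$ for the program consisting of all clauses $\rho$
with $\ps(\rho)=\emptyset$ and $\hd(\rho)\in F(\ngt(\rho))$.

Fix $X$ with $|X|=m+i-1$, where $1\leq i\leq s$. Let $z=\binom{|X|}{s}$ and
$z'=\binom{|X|}{s-1}=zs/(|X|-s+1)$. Since
\[ 1\geq z\Big/\binom{m+s}{s}\geq\Bigl(1-\frac{s}{m+1}\Bigr)^s=\Omega(1), \]
one has $s\pi z\leq1/8$ and $\pi z'=\Theta(1/n)$.

The set $C(X)$ depends only on ${\cal T}_1,\ldots,{\cal T}_{i-1}$. The set $X$
is incoherent only if it includes a member of one of these families, which has
probability at most $s\pi z\leq1/8$. Each $a\notin X$ is in $C(X)$ with
probability at most $s\pi z'=O(n^{-1/2})$. By Markov's inequality, with
probability at least $3/4$, $X$ is coherent and at least $n/4$ atoms lie
outside $X\cup C(X)$.

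In this event, at least $nz'/4$ sets $\tau$ of size $s$ consist of $s-1$ atoms
of $X$ and one atom $a\notin X\cup C(X)$. The family ${\cal T}_i$ contains one
of them with conditional probability at least $1-e^{-\pi nz'/4}=\Omega(1)$. If
it does, then $a\in C(X+b)\setminus C(X)$ for every $b\notin X$, and $X$ is
saturated. There are $\Omega(2^n)$ sets $X$ with $m\leq|X|<m+s$. The expected
number of saturated sets is therefore $\Omega(2^n)$. \qed

\proofof{prop:tree}
Assume $\delta>0$. Let $Q$ be the set of elements asked about and
$S=\sum_{a\in Q}(1_{a\notin X}-p)$. The event $a\in Q$ is unaffected by
changing whether $a\in X$. Pairing each $X$ that omits $a$ with $X+a$, and
using that $\K$ is closed under subsets, gives
\[ \Ex[1_{X\in\K}1_{a\in Q}(1_{a\notin X}-p)]
   =(1-p)\Pr(a\in Q,\ a\notin X,\ X\in\K,\ X+a\notin\K). \]
Summing over $a$ yields
\[ \Ex[1_{X\in\K}Z]=\frac{\delta}{1-p}\,\Ex[S\mid X\in\K]. \]
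Given the earlier answers, each term of $S$ has mean $0$ and lies in an
interval of length $1$. By Hoeffding's lemma, $\Ex[e^{xS}]\leq e^{x^2D/8}$ for
all $x>0$. By Jensen's inequality,
\[ x\,\Ex[S\mid X\in\K]\leq\ln\Ex[e^{xS}\mid X\in\K]\leq x^2D/8+\ln(1/\delta). \]
Optimizing $x$ gives $\Ex[S\mid X\in\K]\leq\sqrt{D\ln(1/\delta)/2}$. The claim
follows since $1-p\geq1/2$. \qed

\proofof{prop:long}
Let $X\subseteq V$ be uniformly random. Let $U\supseteq X$ contain each atom
outside $X$ independently with probability $1/(t-1)$. Given $U$, the set $X$
omits each atom of $U$ independently with probability $1/t$.

Order the clauses. Enumerate $C(X)$ as $a_1,a_2,\ldots$, where $a_{i+1}$ is the
head of the first clause $\rho$ with $\ngt(\rho)\subseteq X$ and
\begin{equation}\label{eq:next}
\ps(\rho)\subseteq\{a_1,\ldots,a_i\},\qquad
\hd(\rho)\notin\{a_1,\ldots,a_i\}.
\end{equation}
This sequence depends on $X$ only.

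\step{Exploration:}
A procedure that knows $U$ finds the sequence in rounds. Having derived
$a_1,\ldots,a_i$, it takes the first clause $\rho$ satisfying (\ref{eq:next})
such that $\ngt(\rho)\subseteq U$ and no atom of $\ngt(\rho)$ is known to be
outside $X$. It asks about those atoms of $(\ngt(\rho)+\hd(\rho))\cap U$ it has
not asked about before. If $\ngt(\rho)\subseteq X$, the round succeeds and
derives $\hd(\rho)$, which is $a_{i+1}$. If there is no such clause, then all
of $C(X)$ has been derived and the procedure halts.

Each round asks at most $t$ questions. Given $U$ and the earlier answers, it
succeeds with probability at least $(1-1/t)^{t-1}\geq1/3$.

Let $h_j=(24t^2)^j\lceil n^{1/4}\rceil$, and let $J$ be the largest index with
$h_J\leq\sqrt n$. Then $J=\Omega(\log n/\log t)$. Let $E_j$ be the event that,
for all $i\leq j$:
\begin{enumerate}
\item the first $6h_i$ rounds derive at least $h_i$ atoms, and
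\item at least $h_i/(2t)$ of the atoms $a_1,\ldots,a_{h_i}$ belong to $U$.
\end{enumerate}
This event is determined by $U$ and the answers in the first $6h_j$ rounds.

If rounds after halting are counted as successes, the number of successes in
$6h_i$ rounds dominates a binomial variable with parameters $6h_i$ and $1/3$.
Given any $X$ with $|C(X)|\geq h_i$, the atoms $a_1,\ldots,a_{h_i}$ belong to
$U$ independently, each with probability at least $1/t$. Chernoff's bound
therefore gives
\begin{equation}\label{eq:chernoff}
\Pr(|C(X)|\geq\sqrt n\mbox{ and not }E_J)\leq2(J+1)\,e^{-n^{1/4}/(8t)}.
\end{equation}

\step{Loss at one scale:}
Let $\gamma_j=\Pr(X\mbox{ is coherent and }E_j)$, and let $j<J$. Condition on
$U$ and on answers in the first $6h_j$ rounds for which $E_j$ holds. Let $U'$
be the set of atoms of $U$ not asked about so far. They are still omitted
independently with probability $1/t$. The values of $X\cap U'$ for which $X$ is
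coherent form a family $\K$ closed under subsets. Let $\delta$ be its
probability. The following rounds, up to round $6h_{j+1}$, form a decision tree
on $U'$ with at most $6th_{j+1}$ questions.

If $X$ is coherent and $E_{j+1}$ holds, then at least
\[ h_{j+1}/(2t)-6th_j=h_{j+1}/(4t) \]
of the atoms derived by round $6h_{j+1}$ lie in $U'$. Each such atom $a$ has
been asked about, is outside $X$, and makes $X+a$ incoherent. By
Proposition~\ref{prop:tree}, the conditional probability that $X$ is coherent
and $E_{j+1}$ holds is at most
\[ \frac{4t}{h_{j+1}}\sqrt{12th_{j+1}}\;f(\delta)
   \leq14\,t^{3/2}n^{-1/8}f(\delta). \]
Put $\delta=0$ when $E_j$ fails. Then $\delta$ has mean $\gamma_j$. Since $f$
is concave, averaging gives
$\gamma_{j+1}\leq14\,t^{3/2}n^{-1/8}f(\gamma_j)$.

\step{Conclusion:}
The sequence $\gamma_j$ is nonincreasing. If $\gamma_J>e^{-\ln^2n}$, then
$f(\gamma_j)\leq\gamma_j\ln n$ for all $j\leq J$, and hence
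$\gamma_{j+1}\leq n^{-1/10}\gamma_j$ for $j<J$ and $n$ large in terms of $t$.
In either case, $\gamma_J\leq\max\{e^{-\ln^2n},n^{-J/10}\}$. Together with
(\ref{eq:chernoff}), this proves the claim. \qed

\proofof{prop:upper}
Let $\beta=(2^t-1)^{1/t}<2$. A hypergraph on $n$ vertices with edges of size at
most $t$ has at most $\beta^n$ minimal transversals, by the following standard
induction. The claim is clear if there is no edge or an empty edge. Otherwise,
take an edge $e$ of size $j$. For a minimal transversal $R$, there are at most
$2^j-1\leq\beta^j$ possibilities for $I=R\cap e$. Moreover, $R\setminus e$ is a
minimal transversal of the hypergraph on $n-j$ vertices whose edges are the
sets $e'\setminus e$, for the edges $e'$ disjoint from $I$.

If $(H,T)$ is a minimal model of $P$, then $T\setminus H$ is a minimal
transversal of
\[ \{\ngt(\rho)\mid\rho\in P,\ \ps(\rho)\subseteq H,\ \hd(\rho)\notin H,\
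   \ngt(\rho)\cap H=\emptyset\}. \]
Hence, at most $(n+1)^{\sqrt n}\beta^n$ minimal models have $|H|<\sqrt n$. This
number is exponentially smaller than $2^n$. The other minimal models are
counted by Propositions~\ref{prop:sat} and~\ref{prop:long}. \qed

\proofof{prop:eval}
Each signal is stored in $r=\lceil10\ln(2g/\delta)\rceil$ atoms. Process the
gates in topological order. For an input $u$, store its label. For
$u=v\wedge v'$ store $\hat v\wedge\hat v'$, and for $u=v\vee v'$ store
$\hat v\vee\hat v'$. In each case, let $\hat u$ be the result.

Let $\xi_1,\ldots,\xi_g$ be the statuses of these operations. They have width
at most $k$. Let $\chk_0=\top$, let $\chk_j$ be the result of storing
$\chk_{j-1}\wedge\xi_j$, and let $\chk=\chk_g$.

A result is on iff the stored signal and the status are on. This gives 2 by
induction on the gates. If $\chk$ is on, then all $\xi_j$ are on, which gives 3
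in the same way. Finally, $\chk$ is on if all $2g$ statuses are on, so that 4
follows from (\ref{eq:status}). \qed

\proofof{prop:neg}
The proof is by induction on $N$, for all $q$ simultaneously. Let $c=q^3$ and
$g=\lceil N/c\rceil$. Extend the list to $gc$ signals with copies of $\bot$,
and let $m$ be the number of signals that are on.

\step{Construction:}
Guess $\nu\in\{0,\ldots,c\}$, the right value being $\lfloor m/g\rfloor$. Let
\[ W=\{\nu-q^2+1,\ldots,\nu+q^2\}. \]
Partition the $gc$ indices uniformly at random into $g$ groups of size $c$.

For a set $I$ of indices and an integer $\theta$, let $\Th_\theta(I)$ express
that at least $\theta$ of the $\varphi_j$ with $j\in I$ are on. It is constant
for $\theta\leq0$ and for $\theta>|I|$, and
$\Th_\theta(I+j)=\Th_\theta(I)\vee(\Th_{\theta-1}(I)\wedge\varphi_j)$ for
$j\notin I$. For each group $G$, a circuit with $O(c^3)$ gates therefore
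computes all $\Th_\theta(G)$ and all $\Th_\theta(G\setminus\{i\})$, $i\in G$.
Apply Proposition~\ref{prop:eval} to it with $\delta=1/q$. Call the resulting
signals $o_{G,\theta}$, $o_{G\setminus\{i\},\theta}$, and $\chk_G$.

Signals $\bar o_{G,\theta}$, for $\theta\in W$, are defined as follows.
\begin{enumerate}
\item If $g=1$, let $\bar o_{G,\theta}$ be $\top$ for $\theta>\nu$ and $\bot$
otherwise.
\item If $g\geq2$, the signals $o_{G,\theta}$ with $\theta\in W$ form a list of
length $N'=2q^2g\leq4N/q<N$. Apply the induction hypothesis to this list with
$2q$ in place of $q$, and call the resulting signals $\bar o_{G,\theta}$.
\end{enumerate}
Finally, for $i\leq N$ in the group $G$, let $\psi_i$ be the result of storing
\[ \chk_G\wedge\bigvee_{\theta\in W}
   \bigl(\bar o_{G,\theta}\wedge o_{G\setminus\{i\},\theta-1}\bigr) \]
in $\lceil10\ln q\rceil$ atoms. The stored signal has width at most
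$3\leq k+1$.

\step{Assertion 1:}
In both cases, $\bar o_{G,\theta}$ is on only if $o_{G,\theta}$ is off. Assume
that $\psi_i$ is on. Then $\chk_G$ is on, so that the circuit of $G$ is
evaluated correctly. For some $\theta$, fewer than $\theta$ signals of $G$ are
on, while at least $\theta-1$ signals of $G\setminus\{i\}$ are on. Hence,
$\varphi_i$ is off.

\step{Assertion 2:}
Let $\varphi_i$ be off, and let $v$ be the number of signals that are on in its
group $G$. The variable $v$ is hypergeometric, with mean $\mu=(c-1)m/(gc-1)$
and variance at most $c/4$. Both $\mu$ and $\nu$ lie in $[m/g-1,m/g]$. Thus,
$v+1\notin W$ implies $|v-\mu|\geq q^2-1\geq q^2/2$. By Chebyshev's inequality,
this has probability at most $1/q$.

Condition on the partition and on the evaluation of the circuits, and assume
$v+1\in W$. The signal $o_{G,v+1}$ is off by Proposition~\ref{prop:eval}\,(2).
If $g=1$, then $v=\nu$ and $\bar o_{G,v+1}$ is on. If $g\geq2$, then
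$\bar o_{G,v+1}$ is off with probability at most $3/q$, by the induction
hypothesis.

The signal $\chk_G$ and the status for $\psi_i$ are each off with probability
at most $1/q$. If none of these four failures occurs, then $\psi_i$ is on.
Their probabilities add up to at most $6/q$.

\step{Atoms and price:}
Outside the recursive call, $O(gq^9\log q+N\log q)$ atoms are spent. This is at
most $KNq^{10}$ for an absolute constant $K$. By induction, the total is at
most
\[ KNq^{10}+2K(4N/q)(2q)^{10}\leq2KNq^{10}. \]
If $g=1$, the price is $q^3+1\leq2q^3$. Otherwise, it is at most
\[ 2q^3\cdot2(4N/q)^4(2q)^3=2^{13}N^4q^2\leq2N^4q^3, \]
as required. \qed

\proofof{prop:lower}
Let $d$ be the largest integer with $2d^{100}+2\leq t$, and let $k=d^{100}$ and
$w=d^{52}$. The constant $t_0$ is chosen such that $d\geq2^{100}$ and $d$ is
large enough for the estimates below. Note that $\log d=\Theta(\log t)$.

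Partition $V$ into a set $S$ with $k\leq|S|<2k$ and \emph{blocks}
$B_1,\ldots,B_m$ of size $k$. For $j\geq0$, \emph{generation} $j$ consists of
the blocks $B_i$ with $d^j\leq i<d^{j+1}$. There are $J=O(\log n/\log t)$
nonempty generations.

A block $B$ is \emph{typical} for $X$ if $\bigl||X\cap B|-k/2\bigr|<w$. The set
$X$ is \emph{balanced} if $X\cap S=\emptyset$ and, in each generation, at most
a fraction $d^{-4}$ of the blocks is not typical. For uniformly random $X$, a
block fails to be typical with probability at most $k/(4w^2)=d^{-4}/4$. By
Markov's inequality and the independence of the generations, at least
$2^{\,n-2k-J}$ sets are balanced.

The construction is now described together with its ideal run for a fixed
balanced set $X$. Unless stated otherwise, signals are evaluated at $X$.

\step{First stage, construction:}
The pool is initially $S$, with all licences equal to $\top$. For a subset $B$
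of a block, let $\Th_\theta(B)$ be the signal of width at most $\theta$, made
of negative literals, that expresses $|X\cap B|\geq\theta$. Let $W$ be the set
of integers $\theta$ with $|\theta-1-k/2|<w$. Then $W\subseteq\{1,\ldots,k\}$
and $|W|\leq2w$.

The generations are treated in order. Apply Proposition~\ref{prop:neg} with
$q=d^4$ to the list of all $\Th_\theta(B)$, where $B$ is in the current
generation and $\theta\in W$. Call the resulting signals $\psi_{B,\theta}$. For
these blocks $B$ and all $a\in B$, let
\[ \lambda_a=\bigvee_{\theta\in W}
      \bigl(\psi_{B,\theta}\wedge\Th_{\theta-1}(B\setminus\{a\})\bigr),\qquad
   \ok_B=\bigvee_{\theta\in W}
      \bigl(\psi_{B,\theta}\wedge\Th_{\theta-1}(B)\bigr). \]
These signals have width at most $k$. Put the atoms of the generation into the
pool, with the licences $\lambda_a$.

If $\psi_{B,\theta}$ is on, then $|X\cap B|\leq\theta-1$. Together with
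$X\cap S=\emptyset$, this gives, for every atom $a$,
\begin{equation}\label{eq:sound}
\lambda_a\mbox{ is on only if }a\notin X.
\end{equation}
Moreover, if $\ok_B$ is on, then $\lambda_a$ is on for all $a\in B\setminus X$.

\step{First stage, analysis:}
A generation \emph{succeeds} if $\ok_B$ is off for at most a fraction $d^{-3}$
of its blocks. As long as all generations succeed, the following invariant
holds between generations: the capacity is at least a tenth of the number of
atoms that have entered the pool.

The invariant holds initially. Assume it before generation $j$, which has
$N<d^{j+1}$ blocks. The capacity is then at least $kd^j/10$. The generation
spends $O(Nwd^{40})=O(Nd^{92})$ atoms, which is at most
$kN/(10d)\leq kd^j/10$. Hence, it is affordable.

For a typical block $B$, the number $\theta=|X\cap B|+1$ is in $W$, and $\ok_B$
is on if $\psi_{B,\theta}$ is. Thus, $\ok_B$ is off with probability at most
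$6d^{-4}$. By Markov's inequality, with probability at least $1/2$ the number
of blocks with $\ok_B$ off is at most $d^{-4}N+12d^{-4}N\leq d^{-3}N$, and the
generation succeeds. In that case, at least
$(1-d^{-3})(k/2-w)N\geq0.3\,kN$ of the new licences are on. The capacity grows
by at least
\[ 0.3\,kN-0.1\,kN-kN/(10d)\geq kN/10, \]
and the invariant is maintained. If all generations succeed, the final capacity
is at least $n/10$. Each generation has a price of at most
$2n^4d^{12}\leq n^5$.

\step{Second stage, construction:}
Let $c_\ell=2^\ell d$. At \emph{level} $\ell$, the set $V\setminus S$ is
divided into $N_\ell$ disjoint \emph{nodes} of size at most $s_\ell$. Each node
$Z$ has a signal $\ok_Z$ of width at most $k$. The nodes of level $0$ are the
blocks, and
\[ N_0=m,\quad s_0=k,\quad N_{\ell+1}=\lceil N_\ell/c_\ell\rceil,\quad
   s_{\ell+1}=c_\ell s_\ell. \]
The stage ends at the first level $L$ with $N_L<c_L^3$. For $\ell<L$, level
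$\ell+1$ is obtained as follows, where $c=c_\ell$.
\begin{enumerate}
\item Add empty nodes $Z$ with $\ok_Z=\top$ until there are $cN_{\ell+1}$
nodes.
\item Apply Proposition~\ref{prop:neg} with $q=c^6$ to the signals $\ok_Z$.
Call the resulting signals $\bad_Z$.
\item Partition the nodes uniformly at random into groups of size $c$. The
union $Y$ of a group $Z_1,\ldots,Z_c$ is a node of level $\ell+1$.
\item For each such group and $1\leq j\leq s_\ell$, let
$\sigma_j=\bigvee_i(\bad_{Z_i}\wedge\neg b_{i,j})$. Here $b_{i,j}$ is the
$j$-th atom of $Z_i$ in a fixed order, and $i$ ranges over the indices with
$|Z_i|\geq j$.
\item For each group, form a circuit whose inputs include all $\sigma_j$,
$\ok_{Z_i}$, and $\bad_{Z_i}$, and which has a gate $u$ expressing: at least
$c-1$ of the $\ok_{Z_i}$ are on, and $\ok_{Z_i}\vee\bad_{Z_i}$ is on for every
$i$. The inputs $\sigma_j$ feed no other gate. The circuit has $O(s_\ell+c^2)$
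gates. Apply Proposition~\ref{prop:eval} with $\delta=c^{-4}$, and let
$\ok_Y=\chk\wedge\hat u$.
\end{enumerate}

\step{Second stage, atoms and price:}
For $\ell<L$, one has $c_\ell N_{\ell+1}\leq(1+c_\ell^{-2})N_\ell$. Hence,
$N_\ell s_\ell\leq2n$ for all $\ell\leq L$. Since
$s_\ell\geq2^{\ell(\ell-1)/2}$, this gives $L=O(\sqrt{\log n})$. Furthermore,
$\log s_\ell=O((\ell+1)^2\log d)$, and $s_\ell\geq c_\ell^{100}$ by induction,
because $d\geq2^{100}$.

Step 2 spends $O(N_\ell c_\ell^{60})=O(nc_\ell^{-40})$ atoms. Step 5 spends
$O(N_{\ell+1}s_\ell\log s_\ell)=O(n\log s_\ell/c_\ell)$ atoms. The sum over all
levels is
\[ O\Bigl(\frac{n\log d}{d}\sum_{\ell\geq0}\frac{(\ell+1)^2}{2^\ell}\Bigr), \]
which is at most $n/10$ for large $d$. Thus, if all generations succeed, the
whole second stage is affordable. Since $c_\ell^3\leq N_\ell\leq n$, each level
has a price of at most $2(2n)^4n^6\leq n^{11}$.

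\step{Second stage, analysis:}
Level $\ell$ \emph{succeeds} if $\ok_Z$ is off for at most a fraction
$c_\ell^{-3}$ of its nodes. Level $0$ succeeds if all generations do. Assume
that level $\ell<L$ succeeds, let $c=c_\ell$, and consider one group. Its
signal $\ok_Y$ is off only in one of the following cases.
\begin{enumerate}
\item Two of the $\ok_{Z_i}$ are off. This has probability at most
$\binom c2c^{-6}\leq c^{-4}/2$.
\item For some $i$, both $\ok_{Z_i}$ and $\bad_{Z_i}$ are off. The partition is
independent of step 2, so that this has probability at most $c\cdot6c^{-6}$.
\item $\chk$ is off. This has probability at most $c^{-4}$.
\end{enumerate}
The sum is at most $2c^{-4}$. By Markov's inequality, with probability at least
$1/2$ the fraction of nodes $Y$ with $\ok_Y$ off is at most
$4c^{-4}\leq(2c)^{-3}$, and level $\ell+1$ succeeds.

Hence, with probability at least $2^{-J-L}$, all generations and all levels
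succeed. Since $N_Lc_L^{-3}<1$, the signal $\ok_Z$ is then on for \emph{every}
node $Z$ of level $L$. Assume from now on that this is the case.

\step{Guarded atoms:}
Let $P$ be the program at the end of the second stage. Call $b\notin X$
\emph{guarded} if $\lambda_b$ is on or $C_P(X+b)\neq C_P(X)$. It is shown by
induction on the level that, if $\ok_Z$ is on, then all atoms of $Z\setminus X$
are guarded. For blocks, this has been observed after (\ref{eq:sound}).

Let $Y$ be the union of $Z_1,\ldots,Z_c$ and let $\ok_Y$ be on. The induction
hypothesis covers all members of the group whose signal $\ok$ is on. At most
one member $Z_i$ remains. For this member $\bad_{Z_i}$ is on, and for all
others $\bad$ is off by Proposition~\ref{prop:neg}\,(1). Let
$b=b_{i,j}\notin X$. Then $\sigma_j$ is off at $X$ and, by monotonicity, on at
$X+b$. Since $\chk$ is on, the status for the input $\sigma_j$ is on at $X$,
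hence also at $X+b$. The result of storing $\sigma_j$ is therefore off at $X$
and on at $X+b$. As this result is a disjunction of atoms,
$C_P(X+b)\neq C_P(X)$. This completes the induction.

The nodes of level $L$ cover $V\setminus S$, and the atoms of $S$ have the
licence $\top$. Thus, every atom outside $X$ is guarded.

\step{Last step:}
The construction returns the program $P^*$ obtained from $P$ by adding the
clauses $b\If\kappa,\neg b$, for all $b\in V$ and all conjunctions $\kappa$ of
$\lambda_b$. In every run, all clauses of $P^*$ have length at most
$2k+2\leq t$.

By (\ref{eq:sound}), no added clause has its positive body in $C_P(X)$ and its
negated atoms in $X$. Hence, $C_{P^*}(X)=C_P(X)$. Every atom of $C_P(X)$ has
its licence on, so that $X$ is coherent, again by (\ref{eq:sound}). Let
$b\notin X\cup C_P(X)$. If $\lambda_b$ is on, then an added clause yields
$b\in C_{P^*}(X+b)$. Otherwise, since $b$ is guarded,
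$C_{P^*}(X+b)\supseteq C_P(X+b)\supsetneq C_P(X)$. Thus, $X$ is saturated for
$P^*$.

\step{Counting:}
The total price is at most $n^{11(J+L)}$. In the actual construction, each
balanced set is therefore saturated with probability at least
$(2n^{11})^{-(J+L)}$. By linearity of expectation, some $t$-program has at
least
\[ 2^{\,n-2k-J}\,(2n^{11})^{-(J+L)} \]
saturated sets. For $n$ large in terms of $t$, one has $J+L=O(\log n/\log t)$,
and this number is $2^{\,n-O(\log^2n/\log t)}$. Proposition~\ref{prop:sat}
completes the proof. \qed

\end{document}
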